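\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\To}{\Rightarrow}
\newcommand{\OBL}{\mathsf{O}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\reduct}{\mathit{red}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\set}[1]{\{#1\}}

\title{The Cost of Avoiding Pragmatic Oddity:\\ Polynomial at Bounded Depth,\\ PSPACE-hard in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Avoiding Pragmatic Oddity}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Governatori, Colombo Tosatto and Rotolo avoid the Pragmatic Oddity paradox by
testing each conjunct of a conjunctive obligation in a reduct of the given
defeasible theory. They state that the resulting conjunctive extension is
computable in polynomial time. We show that this statement, for unrestricted
theories, is false unless $\mathrm{P}=\mathrm{PSPACE}$. We give a short,
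self-contained proof that it holds when the nesting depth of conjunctive
obligations is bounded by a constant; depth two covers all their scenarios. The
exponent of the running time is linear in the depth, and under the Exponential
Time Hypothesis it cannot be sublinear.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Normative systems often say what must be done once a duty has been breached.
Such contrary-to-duty obligations do not combine well with the duties whose
breach triggers them, as the Pragmatic Oddity of Prakken and Sergot~\cite{ps}
shows.

\begin{example}
Keeping a dog is forbidden, whoever keeps one must put up a warning sign, and a
dog is kept. Both $\OBL\neg\mathit{dog}$ and $\OBL\mathit{sign}$ are in force.
Yet $\OBL(\neg\mathit{dog}\wedge\mathit{sign})$ is an odd conclusion, since the
sign is required only because of the dog.
\end{example}

Parent and van der Torre~\cite{pt} propose to conjoin obligations only when none
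of them rests on the violation of another. This idea was brought into Defeasible
Deontic Logic as a condition on the order of the steps in a
derivation~\cite{jurix,deon}. Governatori, Colombo Tosatto and Rotolo~\cite{gcr}
then gave a bottom-up version, in which each conjunct must remain obligatory in a
\emph{reduct}: the theory left after deleting the violations of the other
conjuncts. Their main complexity result is the following.\footnote{Our statements
about \cite{gcr} refer to the arXiv version of September 2022.}

\begin{quote}
\textbf{Polynomial-time claim \cite[Section 6]{gcr}.} There is a polynomial-time
algorithm that, given a defeasible theory, returns its conjunctive extension.
\end{quote}

Their argument extends the algorithm of Governatori, Olivieri, Rotolo and
Scannapieco~\cite{gors}, which, like Maher's algorithm for Defeasible
Logic~\cite{maher}, runs in linear time. It counts one reduct per conjunct and
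charges each the linear cost of a theory without conjunctive obligations. But a
reduct can still contain conjunctive obligations, and these call for further
reducts. The recursion is explicit in both the definition and the algorithm
of~\cite{gcr}, and it is missing from the count.

We do not prove the claim at full strength, because it implies
$\mathrm{P}=\mathrm{PSPACE}$. What we prove is the following.
\begin{itemize}
\item The claim holds for theories in which conjunctive obligations are nested to
  at most a fixed depth (Propositions~\ref{prop:unique} and~\ref{prop:upper}).
  Defeaters, priorities, compensation chains and conjunctions of any length are
  allowed.
\item For finite but unbounded depth, provability is PSPACE-complete. Under the
  Exponential Time Hypothesis, the exponent of the running time cannot be
  sublinear in the depth (Proposition~\ref{prop:lower}).
\item When a conjunctive obligation depends on itself, the extension may not exist
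  (Example~\ref{ex:none}). After a small amendment that restores existence, the
  claim is equivalent to $\mathrm{P}=\mathrm{PSPACE}$, and it holds for any fixed
  number of conjunctive obligations (Proposition~\ref{prop:amended}).
\item If provability means occurrence in some top-down derivation, it is NP-hard
  already at depth one (Proposition~\ref{prop:topdown}).
\end{itemize}

The proof of the first item consists of one locality lemma and a count of
recursive calls. Unlike the argument of~\cite{gcr}, it needs no transformations
of rules, no special data structure and no appeal to~\cite{gors}. It does not aim
at the best polynomial. The method is the familiar one of
stratification~\cite{abw}, in the contraction form used by
Fitting~\cite{fitting}. The idea behind the PSPACE lower bound is also known from
another setting: Bonner~\cite{bonner} showed that nested hypothetical updates
make Datalog intractable, with insertions alone raising its data complexity to
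PSPACE. We know of no earlier application of this idea to the present logic.

Section~\ref{sec:logic} recalls the logic, and Section~\ref{sec:examples}
illustrates nesting. Section~\ref{sec:bottomup} states the bottom-up definition
as an equation and solves it for finite depth. Section~\ref{sec:complexity}
proves the complexity bounds, and Section~\ref{sec:summary} discusses them.

\section{Defeasible Deontic Logic with Conjunctive Obligations}
\label{sec:logic}

The logic is that of~\cite{gcr}, in a more compact notation. A \emph{literal} $q$
is an atom or a negated atom, and $\non q$ is its complement. A \emph{conjunctive
obligation} has the form $c=\OBL(c_1\wedge\dots\wedge c_k)$, where the $c_i$ are
literals.

\begin{definition}
A \emph{rule} has a body and a head. The body is a finite set of expressions $q$,
$\OBL q$, $\neg\OBL q$ and conjunctive obligations. A rule is \emph{defeasible}
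($\To$) or a \emph{defeater} ($\leadsto$), and it is \emph{prescriptive}
(subscript $\OBL$) or \emph{constitutive} (no subscript). The head of a
prescriptive defeasible rule is a chain $q_1\otimes\dots\otimes q_\ell$ of
literals, $\ell\ge1$; any other head is one literal. A \emph{theory}
$D=(F,R,>)$ consists of a finite set $F$ of literals, called facts, a finite set
$R$ of rules, and a binary relation $>$ on $R$. Its size is denoted by $|D|$.
\end{definition}

The \emph{statements} of $D$ are $q$ and $\OBL q$, for all literals $q$ over the
atoms of $D$, together with the conjunctive obligations in the bodies of $D$. A
\emph{conclusion} is $+a$ (proved) or $-a$ (refuted), where $a$ is a statement.
Thus $\pm q$ and $\pm\OBL q$ stand for the tagged literals $\pm\partial q$ and
$\pm\partial_\OBL q$ of~\cite{gcr}.

A \emph{support} for $q$ is a constitutive rule with head $q$; its premises are
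the members of the body. A support for $\OBL q$ is a prescriptive rule with head
$q_1\otimes\dots\otimes q_\ell$, together with a position $j$ such that $q_j=q$;
its premises are the members of the body and all $\OBL q_i$ and $\non q_i$ with
$i<j$. Supports inherit their kind and their priorities from their rules. The
\emph{opposite} of $q$ is $\non q$, and that of $\OBL q$ is $\OBL\non q$.

Let $Y$ be a set of conclusions. A statement $a$ \emph{holds} in $Y$ if $+a\in Y$
and \emph{fails} if $-a\in Y$. The premise $\neg\OBL q$ holds if $\OBL q$ fails,
and fails if $\OBL q$ holds. A support is \emph{applicable} if all its premises
hold, and \emph{discarded} if one of them fails.

\begin{definition}\label{def:license}
Let $a$ be $q$ or $\OBL q$. Relative to $Y$:
\begin{itemize}
\item $a$ \emph{wins} if some defeasible support for $a$ is applicable, and every
  support $s$ for its opposite is discarded or satisfies $t>s$ for some
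  applicable support $t$ for $a$;
\item $a$ \emph{loses} if all defeasible supports for $a$ are discarded, or its
  opposite has an applicable support $s$ such that all supports $t>s$ for $a$ are
  discarded.
\end{itemize}
The set $Y$ \emph{licenses} the following conclusions:
\begin{enumerate}
\item $+q$, if $q\in F$, or if $\non q\notin F$ and $q$ wins;
\item $-q$, if $q\notin F$ and either $\non q\in F$ or $q$ loses;
\item $+\OBL q$ if $\OBL q$ wins, and $-\OBL q$ if $\OBL q$ loses.
\end{enumerate}
\end{definition}

A \emph{test} is a pair $(c,i)$, where $c=\OBL(c_1\wedge\dots\wedge c_k)$ is a
statement of $D$ and $1\le i\le k$. It asks whether $\OBL c_i$ is independent of
the violations in
\[
 L(c,i)=\set{\non c_1,\dots,\non c_k}\setminus\set{\non c_i}.
\]
We write $K$ for the number of tests, so that $K\le|D|$.

The top-down logic answers this question by looking at the order of steps. A
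\emph{derivation} is a finite sequence of conclusions in which each $\pm q$ and
$\pm\OBL q$ is licensed by its predecessors. The conclusion $+c$ may be appended
exactly when, for each $i$, $+\OBL c_i$ has already occurred and none of these
occurrences is preceded by any $+l$ with $l\in L(c,i)$. We shall not need the
condition for appending $-c$.

\section{Examples of Interacting Conjunctive Obligations}
\label{sec:examples}

Two small theories show the patterns behind our lower bounds. They are adapted
from the Multiple Dependencies and Iterated Conjunctive Obligations scenarios
of~\cite{gcr}.

\paragraph{A Choice between Violations}
Take the facts $u,v$ and the rules
\[
 \To_\OBL\neg u\qquad \To_\OBL\neg v\qquad u\To_\OBL e\qquad v\To_\OBL e .
\]
Either violation suffices for $\OBL e$, so $\OBL e$ survives the deletion of
either fact. The bottom-up logic therefore accepts both $\OBL(\neg u\wedge e)$
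and $\OBL(\neg v\wedge e)$. A derivation must list $+u$ or $+v$ before
$+\OBL e$, so it can prove either conjunction but not both.

\paragraph{Accumulating Deletions}
Now add the rules
\[
 \OBL(\neg u\wedge e)\To_\OBL g\qquad\qquad \OBL(\neg v\wedge g)\To_\OBL g' .
\]
To decide $\OBL(\neg v\wedge g)$ bottom-up, we delete $v$ and ask for $\OBL g$.
This requires $\OBL(\neg u\wedge e)$ in the smaller theory, so we also delete $u$
and ask for $\OBL e$, which is now lost. Hence $\OBL g'$ is not provable. The
answer came from deleting $\set{u,v}$, which is none of the sets $L(c,i)$.

\section{The Bottom-up Characterisation}
\label{sec:bottomup}

For a set $L$ of literals, the \emph{reduct} $\reduct(D,L)$ is obtained by
deleting the facts in $L$ and the constitutive rules with head in $L$, and
restricting $>$ to the remaining rules. Clearly
\[
 \reduct(D,\emptyset)=D,\qquad \reduct(\reduct(D,L),M)=\reduct(D,L\cup M).
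\]
We use the statements and tests of $D$ for all its reducts. This is harmless,
since a conjunctive obligation that occurs in no body affects no other
conclusion.

The construction of~\cite{gcr}, which adapts that of Maher and
Governatori~\cite{mg}, proceeds in stages. Its tests, however, consult the
\emph{completed} extensions of reducts, so their answers are the same at every
stage. We can therefore separate the stages from the tests.

\begin{definition}\label{def:closure}
Let $T$ be a reduct of $D$, and let $A$ be a set of tests, called the
\emph{accepted} tests. Start from $\set{+q: q\text{ is a fact of }T}$. At each
stage, add to the current set $Y$ all conclusions that it licenses in $T$, and
also add
\begin{itemize}
\item $+c$, if for every $i$ we have $+\OBL c_i\in Y$ and $(c,i)\in A$;
\item $-c$, if for some $i$ we have $-\OBL c_i\in Y$ or $(c,i)\notin A$.
\end{itemize}
The limit is the \emph{closure} $\cl(T,A)$.
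\end{definition}

\begin{definition}\label{def:extension}
A \emph{family} $E$ assigns a set of conclusions $E(T)$ to each reduct $T$ of
$D$. The family $\Gamma(E)$ is given by
\begin{equation}\label{eq:gamma}
 \Gamma(E)(T)=\cl\bigl(T,\;\set{(c,i): +\OBL c_i\in E(\reduct(T,L(c,i)))}\bigr).
\end{equation}
A \emph{solution} is a family with $E=\Gamma(E)$. For a solution $E$, the set
$E(D)$ is a \emph{conjunctive extension} of $D$.
\end{definition}

\begin{remark}
The displayed definitions of~\cite{gcr} differ in a few details from its proof
conditions or its worked examples, and we have followed the latter. Thus the last
position of a chain can be applicable. Moreover, facts are not refuted, only
constitutive rules support plain literals, a defeater alone establishes no
obligation, and reducts keep their prescriptive rules. These last four choices do
not affect our lower bounds. The theories used there have no defeaters, and no
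rule for a plain literal that occurs in a body or is deleted by a test; only
their positive conclusions matter.
\end{remark}

In~\cite{gcr} the recursion is said to terminate because a reduct is contained in
the original theory. The containment need not be proper, however, and there may
be no solution.

\begin{example}\label{ex:none}
Let $c=\OBL(a\wedge b)$, and let $D$ have no facts, no priorities, and the rules
\[
 \To_\OBL a\qquad \To_\OBL b\qquad c\To_\OBL\neg a .
\]
Suppose that $E$ is a solution. The test for $b$ is accepted, and $-\OBL b$ is
never licensed. The test for $a$ is accepted iff $+\OBL a\in E(D)$, because
$\reduct(D,\set{\neg b})=D$. If it is not accepted, the stages yield $-c$ and then
$+\OBL a$, a contradiction. If it is accepted, then $+\OBL a$ needs $-c$ at an
earlier stage, which needs $-\OBL a$, which needs $+c$, which needs $+\OBL a$. So
$+\OBL a\notin E(D)$, again a contradiction.
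\end{example}

The following parameter detects this circularity and measures nesting.

\begin{definition}
A statement $q$ or $\OBL q$ \emph{depends directly} on the premises of all
supports in $D$ for it or for its opposite, where a premise $\neg\OBL l$ counts
as $\OBL l$. A conjunctive obligation $c$ depends directly on each $\OBL c_i$.

The \emph{depth} of a statement $a$ is the supremum of the number of conjunctive
obligations, counted with repetition, in a sequence $a=a_0,a_1,\dots,a_n$ in
which each statement depends directly on the next. The depth of $D$ is the
largest depth of its statements.
\end{definition}

The depth of $D$ is finite exactly when no conjunctive obligation lies on a cycle
of dependencies, and then it is at most $K$. Cycles among the other statements
are allowed. Let $S_h$ be the set of statements of depth at most $h$, with
$S_{-1}=\emptyset$. Two families \emph{agree on} $S_h$ if, for each reduct, they
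contain the same conclusions about members of $S_h$.

\begin{lemma}\label{lem:local}
Let $h\ge0$. If $E$ and $E'$ agree on $S_{h-1}$, then $\Gamma(E)$ and
$\Gamma(E')$ agree on $S_h$.
\end{lemma}
\begin{proof}
Fix a reduct $T$ and compare the two closures given by~\eqref{eq:gamma}. If a
conjunctive obligation $c$ lies in $S_h$, each $\OBL c_i$ lies in $S_{h-1}$. So
the same tests of $c$ are accepted in both closures.

Let $a\in S_h$. Whether a stage adds $+a$ or $-a$ is determined by $T$, by the
accepted tests of $a$ if $a$ is conjunctive, and by the earlier conclusions about
the statements on which $a$ depends directly. These statements lie in $S_h$. The
two constructions start from the same set, so by induction they agree on $S_h$ at
every stage. \qed
\end{proof}

Let $\top$ be the family that assigns the set of all conclusions to every reduct,
and put $E^h=\Gamma^{h+1}(\top)$. Thus $E^0(T)$ is the closure of $T$ with all
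tests accepted, and $E^{h}=\Gamma(E^{h-1})$ for $h\ge1$.

\begin{proposition}\label{prop:unique}
If $D$ has finite depth $d$, then $E^d$ is its unique solution.
\end{proposition}
\begin{proof}
Any two families agree on $S_{-1}$, and $S_d$ contains all statements. Applying
Lemma~\ref{lem:local} for $h=0,\dots,d$ gives $\Gamma^{d+1}(E)=E^d$ for every
family $E$. Hence every solution equals $E^d$. Also
$\Gamma(E^d)=\Gamma^{d+1}(E^0)=E^d$. \qed
\end{proof}

\section{Complexity}
\label{sec:complexity}

For the upper bound it remains only to count.

\begin{proposition}\label{prop:upper}
There is a polynomial $p$ such that the conjunctive extension of any theory $D$ of
finite depth $d$ is computable in time
\[
 (1+K+\dots+K^d)\,p(|D|)
\]
and in space $p(|D|)$. In particular, the time is polynomial for each fixed $d$.
\end{proposition}
\begin{proof}
A closure takes polynomial time. Indeed, there are $O(|D|)$ conclusions, every
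stage before the limit adds at least one, and a stage is computed by checking
Definitions~\ref{def:license} and~\ref{def:closure} with a fixed number of nested
loops over statements, supports, premises and tests.

By Proposition~\ref{prop:unique} we have to compute $E^d(D)$. The value $E^0(T)$
is a single closure. For $h\ge1$, equation~\eqref{eq:gamma} gives $E^h(T)$ by one
closure after $K$ calls to $E^{h-1}$. There are thus $1+K+\dots+K^d$ calls in
all. At most $d+1\le K+1$ are active at once, and each stores a reduct, a set of
tests and a set of conclusions. \qed
\end{proof}

For $d=1$ there is one closure for $D$ and one for each conjunct, which is the
count made in~\cite{gcr}. To evaluate a conjunctive obligation $c$ that does not
occur in $D$, add the rule $c\To z$ with $z$ a new atom; the depth grows by at
most one. The scenarios in Section~4 of~\cite{gcr} all have depth at most two,
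including the conjunctions queried there, when their unspecified premises are
taken as facts.

We turn to the lower bounds. By Definitions~\ref{def:closure}
and~\ref{def:extension}, every solution satisfies
\begin{equation}\label{eq:conj}
 +c\in E(T)\iff
 +\OBL c_i\in E(T)\cap E(\reduct(T,L(c,i)))\ \text{ for all }i .
\end{equation}
This is the only property of conjunctive obligations needed for the next lemma,
in which nested deletions simulate quantifiers.

Let $X_1,\dots,X_d$ be disjoint, non-empty, finite sets of atoms with union $X$.
Let $B_1,\dots,B_s\subseteq X$ and $Q_1,\dots,Q_d\in\set{\exists,\forall}$, and
consider the sentence
\[
 \Phi:\qquad Q_1x_1\in X_1\ \cdots\ Q_dx_d\in X_d\ \ \exists j\ \
 B_j\cap\set{x_1,\dots,x_d}=\emptyset .
\]
Take new atoms $g_0,\dots,g_d$. The theory $D_\Phi$ has the facts $X$, no
priorities, and the rules
\begin{align*}
 &\To_\OBL\neg x && \text{for }x\in X,\\
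 B_j&\To_\OBL g_d && \text{for }1\le j\le s,\\
 \OBL(\neg x\wedge g_i)&\To_\OBL g_{i-1} && \text{for }Q_i=\exists\text{ and }x\in X_i,\\
 \set{\OBL(\neg x\wedge g_i):x\in X_i}&\To_\OBL g_{i-1} && \text{for }Q_i=\forall .
\end{align*}
The statement $\OBL g_i$ has depth $d-i$, and $D_\Phi$ has depth $d$. Let $E$ be
its unique solution.

\begin{lemma}\label{lem:encode}
$+\OBL g_0\in E(D_\Phi)$ iff $\Phi$ is true.
\end{lemma}
\begin{proof}
For $L\subseteq X$, write $E_L=E(\reduct(D_\Phi,L))$. Let $\Phi_d(L)$ say that
some $B_j$ is disjoint from $L$, and let $\Phi_{i-1}(L)$ be
$Q_ix\in X_i\ \Phi_i(L\cup\set{x})$. Then $\Phi$ is $\Phi_0(\emptyset)$, and each
$\Phi_i(L)$ remains true when $L$ shrinks. We prove by downward induction on $i$
that
\[
 +\OBL g_i\in E_L\iff\Phi_i(L)\qquad\text{for all }L\subseteq X .
\]
No two rules have complementary heads. So $\OBL q$ holds in $E_L$ exactly when all
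premises of some rule for $q$ hold there. In particular, each $\OBL\neg x$ always
holds. An atom $x\in X$ holds in $E_L$ iff $x\notin L$, which settles the case
$i=d$.

Assume the equivalence for some $i\ge1$, and let $x\in X_i$. In
$\OBL(\neg x\wedge g_i)$, the conjunct $\neg x$ always meets the condition
in~\eqref{eq:conj}, and the test for $g_i$ deletes $x$. Therefore
\begin{align*}
 +\OBL(\neg x\wedge g_i)\in E_L
 &\iff +\OBL g_i\in E_L\cap E_{L\cup\set{x}}\\
 &\iff \Phi_i(L)\text{ and }\Phi_i(L\cup\set{x})\\
 &\iff \Phi_i(L\cup\set{x}).
\end{align*}
The rules for $g_{i-1}$ require this for some $x\in X_i$ if $Q_i=\exists$, and for
all $x\in X_i$ if $Q_i=\forall$. In both cases the requirement is
$\Phi_{i-1}(L)$. \qed
\end{proof}

We use two standard results. First, truth of prenex quantified Boolean formulas
is PSPACE-complete~\cite{sm}. The matrix may be taken in conjunctive normal form
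or, by negating the formula, in disjunctive normal form. Second, under the
Exponential Time Hypothesis (ETH), no algorithm decides whether an $n$-vertex
graph has a $d$-clique in time $f(d)\,n^{o(d)}$ with $f$ computable~\cite{chkx}.

\begin{proposition}\label{prop:lower}
Consider the problem of deciding, given a theory $D$ of finite depth $d$ and a
literal $q$, whether $+\OBL q$ is in the conjunctive extension of $D$.
\begin{enumerate}
\item The problem is PSPACE-complete. Hence the polynomial-time claim implies
  $\mathrm{P}=\mathrm{PSPACE}$.
\item Under ETH, it cannot be solved in time $f(d)\,|D|^{o(d)}$ with $f$
  computable.
\end{enumerate}
Both lower bounds hold for theories with binary conjunctions only, and without
constitutive rules, defeaters, priorities, conflicting rules or $\otimes$.
\end{proposition}
\begin{proof}
(1) Membership follows from Proposition~\ref{prop:upper}. For hardness, take a
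formula $Q_1v_1\cdots Q_dv_d\,\psi$ with $\psi$ in disjunctive normal form. Let
$X_i$ consist of two atoms, naming the Boolean literals $v_i$ and $\neg v_i$. Let
$B_j$ consist of the names of the literals in the $j$th term of $\psi$. Read the
choice of $x_i\in X_i$ as making the named literal false. A term is then true iff
its set $B_j$ contains no chosen atom. So $\Phi$ is equivalent to the given
formula. Since $D_\Phi$ can be built in polynomial time, Lemma~\ref{lem:encode}
gives the reduction.

(2) Take a graph with vertex set $V$, where $2\le d\le n=|V|$. Put
$X_i=V\times\set{i}$ and $Q_i=\forall$ for all $i$. As the sets $B_j$ take all
\[
 (X_i\cup X_{i'})\setminus\set{(u,i),(v,i')},
\]
where $i<i'$ and the vertices $u,v$ are equal or non-adjacent. A choice
$x_1,\dots,x_d$ avoids this set iff $x_i=(u,i)$ and $x_{i'}=(v,i')$. Thus $\Phi$
is true iff there is no $d$-clique. The theory $D_\Phi$ has depth $d$ and $O(n^5)$
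symbols, so an algorithm as in (2) would decide the clique problem in time
$f'(d)\,n^{o(d)}$ with $f'$ computable. \qed
\end{proof}

For theories of infinite depth, Example~\ref{ex:none} shows that the definition
has to be amended before one can ask for an algorithm. A simple amendment removes
just the self-reference: in~\eqref{eq:gamma}, accept $(c,i)$ automatically
whenever $\reduct(T,L(c,i))=T$.

\begin{proposition}\label{prop:amended}
Under the amended definition, every theory has a unique conjunctive extension. It
is computable in polynomial time for all theories iff
$\mathrm{P}=\mathrm{PSPACE}$. If $D$ has $m$ conjunctive obligations, each with at
most $k$ conjuncts, it is computable in time $(k+2)^m\,|D|^{O(1)}$.
\end{proposition}
\begin{proof}
Now $E(T)$ is defined from the values of $E$ on reducts with fewer facts or rules.
This gives existence and uniqueness. The recursion has height at most $|D|$, so it
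runs in polynomial space. If $\mathrm{P}=\mathrm{PSPACE}$, each of the $O(|D|)$
conclusions can therefore be decided in polynomial time.

For the converse, \eqref{eq:conj} remains valid: for an automatically accepted
test, its right-hand side asks only for $+\OBL c_i\in E(T)$. So
Lemma~\ref{lem:encode} and the reduction in Proposition~\ref{prop:lower}(1) apply
unchanged.

Finally, the recursion reaches only reducts $\reduct(D,L)$ in which $L$ is a union
of sets $L(c,i)$. For a fixed $c$, a union of such sets is empty, or one of them,
or the set of all complements of conjuncts of $c$. Hence at most $(k+2)^m$ reducts
are reached. Storing their extensions leaves one closure to compute for
each. \qed
\end{proof}

One might hope to regain polynomial time by returning to derivations. The first
pattern of Section~\ref{sec:examples} prevents this, unless
$\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:topdown}
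Deciding whether a conclusion $+\OBL g$ occurs in some derivation from a given
theory is NP-hard, even for theories of depth one.
\end{proposition}
\begin{proof}
We reduce from satisfiability of a formula in conjunctive normal form. As before,
let $X_i$ consist of names for the two literals of the $i$th variable, and let $X$
be the union of these sets. Let $B_j$ name the literals of the $j$th clause,
$1\le j\le s$. Take the facts $X$, new atoms $e_i,b_j,g$, and the rules
\begin{align*}
 \To_\OBL\neg x,\qquad x&\To_\OBL e_i && \text{for }x\in X_i,\\
 \OBL(\neg x\wedge e_i)&\To_\OBL b_j && \text{for }x\in X_i\cap B_j,\\
 \OBL b_1,\dots,\OBL b_s&\To_\OBL g .
\end{align*}
Suppose that a derivation contains $+\OBL g$. Call $x\in X_i$ \emph{selected} if
the derivation contains $+\OBL(\neg x\wedge e_i)$. In that case the first
occurrence of $+\OBL e_i$ is not preceded by $+x$. It must then be preceded by
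$+x'$, where $x'$ is the other member of $X_i$, and so $x'$ is not selected. The
selected atoms thus name a consistent set of literals. Every $+\OBL b_j$ occurs,
so this set meets every clause.

Conversely, take a satisfying assignment. List $+x$ for the names of the false
literals, and then all $+\OBL\neg x$ and $+\OBL e_i$. For each $j$, choose
$x\in X_i\cap B_j$ naming a true literal. Neither $+x$ nor $+\neg e_i$ has been
listed, so we may append $+\OBL(\neg x\wedge e_i)$ and then $+\OBL b_j$. Finally
append $+\OBL g$. \qed
\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

The polynomial-time claim of~\cite{gcr} holds for theories of bounded depth,
because each application of the defining equation settles one more level of
nesting. Without a restriction it fails unless $\mathrm{P}=\mathrm{PSPACE}$. The
hard theories contain no conflicts between norms: the cost comes from deletions
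that accumulate along nested tests.

An implementation that must run in polynomial time on every input can fix $h$ and
return $E^h(D)$. This set is always defined and takes $1+K+\dots+K^h$ closures to
compute. By Lemma~\ref{lem:local}, it agrees with every solution on all statements
of depth at most $h$. On deeper statements it defines a different logic. Whether
that logic is an adequate account of Pragmatic Oddity is a modelling question that
we leave open.

\begin{thebibliography}{99}

\bibitem{abw}
K.~R. Apt, H.~A. Blair and A.~Walker.
Towards a theory of declarative knowledge.
In \emph{Foundations of Deductive Databases and Logic Programming}, pages 89--148.
Morgan Kaufmann, 1988.

\bibitem{bonner}
A.~J. Bonner.
Hypothetical Datalog: complexity and expressibility.
\emph{Theoretical Computer Science}, 76(1):3--51, 1990.

\bibitem{chkx}
J.~Chen, X.~Huang, I.~A. Kanj and G.~Xia.
Strong computational lower bounds via parameterized complexity.
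\emph{Journal of Computer and System Sciences}, 72(8):1346--1367, 2006.

\bibitem{fitting}
M.~Fitting.
Metric methods: three examples and a theorem.
\emph{Journal of Logic Programming}, 21(3):113--127, 1994.

\bibitem{deon}
G.~Governatori, S.~Colombo Tosatto and A.~Rotolo.
A defeasible deontic logic for pragmatic oddity.
In \emph{Deontic Logic and Normative Systems (DEON 2020/2021)}, pages 239--254.
College Publications, 2021.

\bibitem{gcr}
G.~Governatori, S.~Colombo Tosatto and A.~Rotolo.
Avoiding pragmatic oddity: a bottom-up defeasible deontic logic.
arXiv preprint, September 2022. Journal version in \emph{Journal of Logic and
Computation}, 2024.

\bibitem{gors}
G.~Governatori, F.~Olivieri, A.~Rotolo and S.~Scannapieco.
Computing strong and weak permissions in defeasible logic.
\emph{Journal of Philosophical Logic}, 42(6):799--829, 2013.

\bibitem{jurix}
G.~Governatori and A.~Rotolo.
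A computational model for pragmatic oddity.
In \emph{Legal Knowledge and Information Systems (JURIX 2019)}. IOS Press, 2019.

\bibitem{maher}
M.~J. Maher.
Propositional defeasible logic has linear complexity.
\emph{Theory and Practice of Logic Programming}, 1(6):691--711, 2001.

\bibitem{mg}
M.~J. Maher and G.~Governatori.
A semantic decomposition of defeasible logics.
In \emph{Proceedings of AAAI-99}, pages 299--305, 1999.

\bibitem{pt}
X.~Parent and L.~van der Torre.
The pragmatic oddity in norm-based deontic logics.
In \emph{Proceedings of ICAIL 2017}. ACM, 2017.

\bibitem{ps}
H.~Prakken and M.~Sergot.
Contrary-to-duty obligations.
\emph{Studia Logica}, 57(1):91--115, 1996.

\bibitem{sm}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proceedings of STOC 1973}, pages 1--9. ACM, 1973.

\end{thebibliography}
\end{document}
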